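# Single Ascents, Least Chains and Submodular Linear Programs on Pseudolattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faigle and Peis solve submodular linear programs on a pseudolattice by a Monge and a greedy algorithm when the constraint matrix is a modular $(0,1)$-matrix with consecutive ones and further compatibility properties. We extend their theorem to real matrices of arbitrary signs whose columns are supermodular and increase at most once along every chain. If the total dual weight is prescribed, a feasible dual program has a least chain solution, which is optimal for all increasing submodular right-hand sides $r$ at once. It is computed without access to $r$, and a primal optimum in $n$ columns is then obtained from at most $n+1$ values of $r$. On a lattice, both conditions are necessary for such a chain solution if the matrix includes the indicators of all principal filters. The Monge algorithm is finite in general. Given a successor oracle, it is strongly polynomial for supermodular consecutive $(0,\pm1)$-matrices, in which packing and covering columns may be mixed.

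## 1 Introduction

Edmonds' greedy algorithm for polymatroids [4] divides its work into two phases. The first constructs a chain and a dual solution from the weights alone. The second evaluates the submodular function along this chain and obtains a primal solution. So a single dual solution serves all right-hand sides, and only linearly many function values are needed.

For the lattice polyhedra of Hoffman and Schwartz [13], this behavior is known in two settings. Kornblum [14] and Frank [9] treat covering constraints with a submodular $(0,1)$-matrix and a monotone supermodular right-hand side. For packing constraints, Faigle and Peis [6, Theorem 5.2], building on Dietrich and Hoffman [3], treat modular $(0,1)$-matrices on pseudolattices. They leave open how their algorithm relates to Frank's. Their later paper [7] contains two-phase algorithms for both settings and admits supermodular $(0,1)$-matrices in the packing case. To our knowledge, it is the closest predecessor of the present work.

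Other extensions have different aims. McCormick and Peis [15] give a primal-dual algorithm for abstract cut packing, and Fujishige and Peis [10] reduce lattice polyhedra of modular characteristic to submodular flows. There the dual solution depends on the right-hand side. Faigle, Kern and Peis [5] study matrices, including ternary ones, for which variables can be raised greedily. Peis, Verschae and Wierz [16] approximate integer covering programs with nonnegative monotone real columns, under a condition that couples the matrix with the right-hand side.

In this article, we show that the division into two phases needs only two properties: each column is supermodular, and it *ascends at most once* along every chain. The entries may be arbitrary reals, and the order need not be a lattice. The key is a least element theorem for chains (Theorem 3.1). It carries the idea of Cottle and Veinott [2] from additive columns with at most one positive coefficient to supermodular columns on pseudolattices. It has a converse on lattices, for matrices that include the indicators of all principal filters (Theorem 3.2).

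The triangular systems of the classical greedy algorithms are replaced by M-matrices. The programs of Faigle and Peis and of Frank (the latter in the form quoted in [6]) turn out to be the lower and the upper triangular case. For the $(0,\pm1)$-matrices of Gröflin and Hoffman [11], which may mix both kinds of columns, the first phase takes at most $n+1$ passes of Frank's type. For general real matrices we prove finite termination, but no polynomial bound. The results are collected in Theorem 6.1, which contains both parts of [6, Theorem 5.2].

## 2 Pseudolattices and Admissible Matrices

A *pseudolattice* is a finite ordered set $L$ with binary operations satisfying $a\wedge b\le a,b\le a\vee b$. It has a least element $\hat0$. A function $f:L\to\mathbb R$ is *submodular* if always
$$f(a\wedge b)+f(a\vee b)\le f(a)+f(b).$$
It is *supermodular* if $-f$ is submodular, and *modular* if it is both. We assume that the operations are commutative and that $a\wedge b=a$, $a\vee b=b$ for $a\le b$. This can be arranged without losing any submodular function. The words *increasing* and *decreasing* are used in the weak sense.

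Let $U$ be a set of $n$ elements and $\chi:L\times U\to\mathbb R$ a matrix with rows $\chi(a)$. We say that $u$ *ascends from $a$ to $b$* if $a<b$ and $\chi(a,u)<\chi(b,u)$. A minimal such $b$ is a *$u$-successor* of $a$. If there is none, $a$ is *$u$-stable*. The matrix is *admissible* if

(S) every column is supermodular;

(A) whenever $u$ ascends from $a$ to $b$, every $d\ge b$ is $u$-stable.

From (S) we obtain, for all $e\in L$,
$$d\text{ is $u$-stable}\quad\Longrightarrow\quad \chi(d\wedge e,u)\ge\chi(e,u).\tag{1}$$
Deleting columns preserves admissibility. An admissible matrix is *grounded* if it remains admissible when a new least element with a zero row is adjoined.

**Example 2.1** Call $\chi$ *ternary* if its entries lie in $\{0,\pm1\}$ and it satisfies (S) and

(T) along every chain, the nonzero entries of each column are consecutive and equal.

These are the matrices of Gröflin and Hoffman [11]. Property (T) implies (A), and it survives the addition of a zero row at the bottom or the top. So ternary matrices are grounded. The representations of [6] are ternary, as are the negatives of submodular $(0,1)$-matrices with consecutive ones.

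**Example 2.2** Let $L$ be a lattice with $\wedge=\inf$ and $\vee=\sup$, and write $[\,\cdot\,]$ for the indicator of a statement. Take $p_u\in L$, $w_u\ge0$ and nonnegative increasing submodular functions $f_u$. Then
$$\chi(a,u)=w_u[a\ge p_u]-f_u(a)$$
is supermodular. It is grounded, since every ascent of $u$ ends at or above $p_u$, where the column is decreasing. The only possible $u$-successor of $a$ is $a\vee p_u$. Boolean lattices with atoms $p_u$ and additive $f_u$ give the systems of [2], which include the linear programs of discounted Markov decision processes.

Let $\operatorname{ht}(a)$ be the length of a longest chain from $\hat0$ to $a$, and put
$$\rho_K(a)=-K^{-\operatorname{ht}(a)}\quad(K\ge2),\qquad \rho=\rho_2 .$$
These functions are strictly increasing. They are submodular, with strict inequality for incomparable $a,b$, because then $\rho_K(a\wedge b)\le\rho_K(a)+\rho_K(b)$ and $\rho_K(a\vee b)<0$.

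For $y\in\mathbb R^L$, write $f\cdot y=\sum_a f(a)y_a$ and $y\chi=\sum_a y_a\chi(a)$, and call $\sum_a y_a$ the *mass* of $y$. Unit vectors are denoted by $\delta_a$. We use the standard uncrossing argument in the following form.

**Lemma 2.1** *For every $y\ge0$ there is a $y'\ge0$, supported on a chain, with $f\cdot y'\le f\cdot y$ for all submodular $f$. In particular, $y'$ has the same mass as $y$, and $y'\chi\ge y\chi$ under (S). If the support of $y$ is not a chain, we can achieve $\rho\cdot y'<\rho\cdot y$.*

*Proof.* Constants are submodular, so the vectors $y'\ge0$ satisfying these inequalities form a compact set containing $y$. Minimize $\rho\cdot y'$ over it. If the support contained incomparable elements $a,b$, moving equal weights from them to $a\wedge b$ and $a\vee b$ would stay in the set and lower the value. ◇

## 3 The Monge Solution

From now on, $\chi$ is admissible unless stated otherwise. For $T>0$ and $c\in\mathbb R^U$, consider the system
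$$\text{(M)}\qquad y\ge0,\qquad \sum_{a\in L}y_a=T,\qquad y\chi\ge c .$$
A step function $e:[0,T)\to L$ determines a vector of mass $T$, whose component at $a$ is the time that $e$ spends at $a$. A *path* is an increasing right-continuous step function. Paths correspond bijectively to the nonnegative chain-supported vectors of mass $T$. We say that $e$ solves (M) if its vector does.

**Lemma 3.1** *Let $g,g'$ be paths, $e(t)=g(t)\wedge g'(t)$ and $u\in U$. Then $\chi(e(t),u)\ge\chi(g(t),u)$ for all $t$, or $\chi(e(t),u)\ge\chi(g'(t),u)$ for all $t$.*

*Proof.* Suppose that the first inequality fails at $t$ and the second at $t'$. By symmetry, let $t\le t'$. Then $u$ ascends from $e(t)$ to $g(t)\le g(t')$, so $g(t')$ is $u$-stable. By (1), the second inequality holds at $t'$, a contradiction. ◇

In a pseudolattice, $e$ need not be increasing. The next proof does not require it to be.

**Theorem 3.1** *If (M) is feasible, there is a pointwise least path $g^*$ that solves it. Its vector $y^*$ minimizes $r\cdot y$ over (M) for every increasing submodular $r$, and it is the only minimizer for $r=\rho$.*

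*Proof.* Let $y^*$ minimize $\rho\cdot y$. By Lemma 2.1, it corresponds to a path $g^*$. If the path $g$ solves (M), then so does $e=g^*\wedge g$, by Lemma 3.1. Since $e\le g^*$ and $\rho$ is strictly increasing, we have $e=g^*$. Thus $g^*\le g$, which also proves uniqueness.

For an arbitrary solution $y$, take $y'$ from Lemma 2.1. Then $r\cdot y^*\le r\cdot y'\le r\cdot y$. ◇

We call $y^*$ the *Monge solution*. By compactness and uniqueness, nonnegative vectors $y^\varepsilon$ of mass $T$ satisfy, as $\varepsilon\to0$,
$$\liminf y^\varepsilon\chi\ge c\ \text{ and }\ \limsup\rho\cdot y^\varepsilon\le\rho\cdot y^*\quad\Longrightarrow\quad y^\varepsilon\to y^*.\tag{2}$$

### 3.1 Necessity of the Conditions

**Theorem 3.2** *Let $L$ be a lattice with $\wedge=\inf$ and $\vee=\sup$, and let $\chi$ be any real matrix that includes the columns $[a\ge p]$ for all $p\in L$. Suppose that every feasible system (M) has a chain-supported solution that minimizes all increasing submodular functions. Then $\chi$ is admissible.*

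*Proof.* The functions $[a\not\le q]$ are increasing and submodular. So the assumed solution $y^\circ$ puts at least as much mass on each set $\{a\mid a\le q\}$ as any other solution does. Fix a column $f$ and let $T=2$. Make all constraints other than those of $f$ and the columns $[a\ge p]$ redundant by choosing their $c_u$ small.

Given $a,b$, choose the remaining $c_u$ so that $\delta_a+\delta_b$ satisfies their constraints with equality. On $[0,1)$, the path of $y^\circ$ lies below $a$ and $b$ and above $a\wedge b$. On $[1,2)$, it lies above $a$ and $b$ and below $a\vee b$. Hence $y^\circ=\delta_{a\wedge b}+\delta_{a\vee b}$, and the constraint of $f$ gives (S).

Now suppose $a<b\le a'<b'$ with $f(a)<f(b)$ and $f(a')<f(b')$. Put
$$y^0=\delta_a+\delta_{a'},\qquad y^1=\delta_b+\delta_{a'},\qquad y^2=\delta_a+\delta_{b'}.$$
Take the right-hand sides of the columns $[a\ge p]$ from $y^0$, and give $f$ the right-hand side $\min\{f\cdot y^1,f\cdot y^2\}>f\cdot y^0$. Both $y^1$ and $y^2$ are solutions, so the same reasoning forces $y^\circ=y^0$. But $y^0$ is infeasible. ◇

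## 4 The Greedy Algorithm

A *successor pair* $(M,\pi)$ consists of a chain $M=\{\hat0=m_0<\dots<m_k\}$ and a word $\pi=u_1\dots u_k$ such that each $m_j$, $j\ge1$, is a $u_j$-successor of $m_{j-1}$. Its matrix $D$ has the entries
$$D_{ji}=\chi(m_j,u_i)-\chi(m_{j-1},u_i)\qquad(1\le i,j\le k).$$
By (A), the letters are distinct and the off-diagonal entries of $D$ are nonpositive. For square matrices with this sign pattern, the following are equivalent by Fiedler and Pták [8]:

- all leading principal minors of $D$ are positive;
- $D$ is invertible and $D^{-1}\ge0$;
- $Dx>0$ holds componentwise for some $x\ge0$.

If they hold, $D$ is a nonsingular *M-matrix* and we call $(M,\pi)$ a *Monge pair*. We include the case $k=0$. Initial segments of Monge pairs are Monge pairs.

A Monge pair determines a unique vector $y^\pi$ of mass $T$, supported on $M$, with $(y^\pi\chi)_u=c_u$ for all $u\in\pi$. Indeed, with $z_j=\sum_{i\ge j}y^\pi_{m_i}$, these equations read
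$$(z_1,\dots,z_k)\,D=(c-T\chi(\hat0))|_\pi .\tag{3}$$
The pair *fits* if $y^\pi$ solves (M).

For $r:L\to\mathbb R$, we now look for a solution of
$$\text{(G)}\qquad x_0\in\mathbb R,\quad x\in\mathbb R^U_+,\qquad x_0+\chi(a)x\le r(a)\quad\text{for all }a\in L.$$
The *greedy algorithm* computes a candidate from a Monge pair:

(G$_1$) Put $x_u=0$ for $u\notin\pi$, and solve $D\,x|_\pi=\big(r(m_j)-r(m_{j-1})\big)_{j=1}^k$.

(G$_2$) Put $x_0=r(\hat0)-\chi(\hat0)x$.

The slack $h(a)=r(a)-x_0-\chi(a)x$ of this *greedy vector* vanishes on $M$. Therefore
$$r\cdot y^\pi=Tx_0+cx,\tag{4}$$
whereas arbitrary solutions of (M) and (G) satisfy the weak duality inequality $r\cdot y\ge Tx_0+cx$.

Let $N(M)$ be the set of elements that are comparable with every element of $M$.

**Lemma 4.1** *Let $(M,\pi)$ be a successor pair, $a\in N(M)$, and $m_j$ the largest element of $M$ with $m_j\le a$. Then $\chi(a,u)\le\chi(m_j,u)$ for all $u\in\pi$.*

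*Proof.* The letter $u_{j+1}$, if it exists, does not ascend from $m_j$ to $a$, by the minimality of $m_{j+1}$. Such an ascent of any other letter would be its second one on the chain $M\cup\{a\}$. ◇

Consequently, for a Monge pair and an increasing submodular $r$, we have $x\ge0$, and the slack $h$ is submodular and nonnegative on $N(M)$.

The passage from $N(M)$ to $L$ is the subject of [6, Theorem 5.1]. The proof there uses that $\vee$ is the supremum, which is not available here. We use Monge solutions instead.

**Theorem 4.1** *Let $(M,\pi)$ be a Monge pair. If a submodular function $h$ vanishes on $M$ and is nonnegative on $N(M)$, then $h\ge0$ on $L$.*

*Proof.* We use induction on $k$. For $k=0$, we have $N(M)=L$.

Let $k\ge1$. We first find a Monge solution with support exactly $M$. Put $T=k$ and $y'=\delta_{m_0}+\dots+\delta_{m_{k-1}}$. By induction, the greedy vector for $\rho$ and $u_1\dots u_{k-1}$ solves (G). By (4), $y'$ is therefore the Monge solution for the columns $u_1,\dots,u_{k-1}$ and the right-hand side $y'\chi$.

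For $0<\varepsilon<1$, put $y^\varepsilon=y'+\varepsilon(\delta_{m_k}-\delta_{m_{k-1}})$. Let $\bar y^\varepsilon$ be the Monge solution for the columns of $\pi$ and the right-hand side $y^\varepsilon\chi$. Since $\rho\cdot\bar y^\varepsilon\le\rho\cdot y^\varepsilon$, (2) gives $\bar y^\varepsilon\to y'$. So for small $\varepsilon$, the support of $\bar y^\varepsilon$ is a chain containing $m_0,\dots,m_{k-1}$. By Theorem 3.1, its elements are at most $m_k$. Hence it is contained in $N(M)$. With the greedy vector $(x_0,x)$ for $\rho$ and $\pi$, we get
$$\rho\cdot\bar y^\varepsilon\ \ge\ Tx_0+\bar y^\varepsilon\chi x\ \ge\ Tx_0+y^\varepsilon\chi x\ =\ \rho\cdot y^\varepsilon .$$
Thus $y^\varepsilon=\bar y^\varepsilon$. Fix such an $\varepsilon$ and write $y=y^\varepsilon$.

Now let $a\in L$, and apply Lemma 2.1 to $(1-\eta)y+\eta T\delta_a$. By (2), the resulting vectors $\tilde y^\eta$ tend to $y$ as $\eta\to0$. For small $\eta>0$, their support is a chain containing $M$, so it lies in $N(M)$. Therefore $0\le h\cdot\tilde y^\eta\le\eta T\,h(a)$. ◇

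Together with (4), this proves:

**Corollary 4.1** *For every Monge pair and every increasing submodular $r$, the greedy vector solves (G). If the pair fits, $y^\pi$ is the Monge solution.* ◇

**Corollary 4.2** *In a Monge pair, $m_j$ is the least element that is stable for $u_1,\dots,u_j$. It is also the only $u_j$-successor of $m_{j-1}$.*

*Proof.* We may assume $j=k$. By (A), $m_k$ is stable for all letters. Let $b$ be any such element, and let $(x_0,x)$ be the greedy vector for $\rho$. By (1),
$$\rho(b\wedge m_k)\ge x_0+\chi(b\wedge m_k)x\ge x_0+\chi(m_k)x=\rho(m_k).$$
So $m_k\le b$. This applies in particular to every $u_k$-successor $b$ of $m_{k-1}$, and minimality then gives $b=m_k$. ◇

Thus $\pi$ determines $M$, and we may speak of *Monge words*.

## 5 The Monge Algorithm

It remains to find a Monge word that fits. We assume that $\hat0$ is given, together with a *successor oracle*. On input $(a,u)$, the oracle returns $\chi(a,u)$ and either some $u$-successor of $a$ or the answer that $a$ is $u$-stable. By Corollary 4.2, we can test whether a word is a Monge word by following the returned successors and inspecting $D$.

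### 5.1 General Matrices

The algorithm makes local changes to a word.

(M$_1$) Start with the empty word $\pi$.

(M$_2$) If $\pi$ fits, stop. Otherwise choose $w\in U$ with $(y^\pi\chi)_w<c_w$, or $m_j\in M$ with $y^\pi_{m_j}<0$.

(M$_3$) In the first case, look for a Monge word whose chain contains $M$ and which arises from $\pi$ by inserting $w$ or by substituting $w$ for a letter. In the second case, look for a Monge word whose chain contains $M\setminus\{m_j\}$ and which arises by deleting a letter or by interchanging two adjacent letters.

(M$_4$) If there is no such word, report that (M) is infeasible. Otherwise replace $\pi$ by it and return to (M$_2$).

We show that this is the simplex method on the polyhedron $Q$ defined by (G) with $r=\rho$. (For a geometric view of dual greedy algorithms, see also Hirai [12].)

**Lemma 5.1** *The vertices of $Q$ correspond bijectively to the Monge words, through their greedy vectors. At the vertex of $(M,\pi)$, exactly $n+1$ constraints are tight: those of the elements of $M$, and $x_u\ge0$ for $u\notin\pi$.*

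*Proof.* At any point of $Q$, the tight elements of $L$ form a chain, because the slack is nonnegative and strictly submodular on incomparable pairs.

Consider the greedy vector of a Monge pair. It is positive on $\pi$, since $D^{-1}\ge0$ has no zero row and $\rho$ is strictly increasing. By Lemma 4.1, no element of $N(M)\setminus M$ is tight. So the tight constraints are as stated, and they are independent because $D$ is invertible. They determine the chain and the letters, and hence the word.

Conversely, let $(x_0,x)$ be a vertex with tight chain $m_0<\dots<m_k$. Counting tight constraints shows that $x$ has at most $k$ positive components. Since $\rho(m_j)>\rho(m_{j-1})$, some $u_j$ with $x_{u_j}>0$ ascends from $m_{j-1}$ to $m_j$. By (A), the $u_j$ are distinct, so they form the support of $x$.

Suppose that $a<m_j$, where either $j=0$ or $u_j$ ascends from $m_{j-1}$ to $a$. By (A), no $u_i$ ascends from $a$ to $m_j$. Then $x_0+\chi(a)x\ge\rho(m_j)>\rho(a)$, which is impossible. So we have a successor pair. Finally, $D\,x|_\pi>0$, so it is a Monge pair. ◇

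**Proposition 5.1** *The algorithm (M$_1$)–(M$_4$) terminates. It finds a fitting Monge word if and only if (M) is feasible.*

*Proof.* Consider the objective $Tx_0+cx$ on $Q$. Its multipliers at the vertex of $\pi$ are the numbers $y^\pi_m$ for $m\in M$ and $(y^\pi\chi)_u-c_u$ for $u\notin\pi$. Step (M$_2$) chooses a negative one. Releasing its constraint gives an edge along which the objective strictly increases. Any word found in (M$_3$) is another vertex on this edge. If the edge is unbounded, (M) is infeasible by weak duality.

It remains to show that the other end $(M',\pi')$ of a bounded edge is among the words inspected. By Lemma 5.1, exactly one tight constraint is exchanged. If $M\cup M'$ is a chain, each letter ascends at exactly one step of it. So the common letters of $\pi$ and $\pi'$ occur in the same order, and in the same positions if $M=M'$. As $\pi'\ne\pi$, the change is an insertion, a substitution or a deletion as described.

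Otherwise, $m_j$ is replaced by an element incomparable with it, and the set of letters is unchanged. All steps not incident with $m_j$ keep their letters. Hence $u_j$ and $u_{j+1}$ are interchanged. ◇

### 5.2 Nonnegative Matrices

Assume $\chi\ge0$ and $\chi(\hat0)=0$. If $u$ ascends from $a$, then $\chi(a',u)=0$ for all $a'\le a$, since otherwise $u$ would also ascend from $\hat0$ to $a'$. This has two consequences. Every successor pair has a lower triangular matrix, and so is a Monge pair. Also, every element above a $u$-stable element is $u$-stable.

Given $W\subseteq U$, start at $\hat0$, go through $W$ in any order, and move to the successor for the current letter whenever there is one. By Corollary 4.2, we arrive at the least element $\lambda(W)$ that is stable for all of $W$. The Monge algorithm now takes its familiar form.

(N$_1$) Put $y=0$, $c'=c$ and $W=\{u\mid c_u>0\}$.

(N$_2$) If $W=\emptyset$, stop. Otherwise let $m=\lambda(W)$. If $m=\hat0$, report infeasibility.

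(N$_3$) Choose $v\in W$ with $\chi(m,v)>0$ that minimizes $\theta=c'_v/\chi(m,v)$. Add $\theta$ to $y_m$, subtract $\theta\chi(m)$ from $c'$, delete $v$ from $W$, and return to (N$_2$).

**Proposition 5.2** *If $\chi\ge0$ and $\chi(\hat0)=0$, then at most $n$ iterations either show that (M) is infeasible for every $T$, or yield a Monge word that fits for all large $T$.*

*Proof.* If $m=\hat0$, the columns of $W$ are zero while their $c_u$ are positive. Otherwise the last letter used to reach $m$ has a positive entry at $m$, so $v$ exists. The numbers $c'_u$ with $u\in W$ stay nonnegative. At the end, $y\ge0$ and $y\chi\ge c$.

List the letters as $v_1,v_2,\dots$ in reverse order of deletion, and put $W_i=\{v_1,\dots,v_i\}$. Those $v_i$ with $\lambda(W_i)\ne\lambda(W_{i-1})$ form a Monge word whose chain supports $y$. The column of such a $v_i$ vanishes at $\lambda(W_j)$ for $j<i$, so its constraint stays tight after its deletion. Put the remaining mass on $\hat0$. ◇

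### 5.3 Ternary Matrices

Let $\chi$ be ternary. In the matrix $D$ of a successor pair, column $i$ has a $1$ on the diagonal and at most one other nonzero entry, a $-1$ in some row $p(i)$. The incidence vector of a cycle of the partial map $p$ lies in the kernel of $D$. If there is no cycle, then $\det D=1$ and $D^{-1}$ is a $(0,1)$-matrix.

We make two preparations. First, adjoin a greatest element $\top$ with a zero row, so that every element with entry $-1$ in column $u$ has a $u$-successor. Second, subtract $\varepsilon^i$ from the $i$-th component of $c$, for a small $\varepsilon>0$ that is treated symbolically. We keep the name $c$ for the perturbed vector. Then $U$ splits into
$$U^+=\{u\mid c_u>0\}\qquad\text{and}\qquad U^-=\{u\mid c_u<0\}.$$

For $u\in U^+$, call $a$ *past* $u$ if no $b\ge a$ has $\chi(b,u)=1$. This property is inherited upwards. It can be tested, as it means that $\chi(a,u)=-1$, or that $\chi(a,u)=0$ and $a$ is $u$-stable. For a path $g$, let $\beta_u(g)$ be the first time at which $g$ is past $u$, or $T$ if there is no such time. Note also that, by (T), every element at or above one with entry $1$ in column $u$ is $u$-stable.

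A *sweep* with deadlines $\tau\in\mathbb R^{U^+}$ builds a word and a path $g$. It starts at time $t=0$ with $a=\hat0$ and the empty word. A letter $u$ is *due* if

- $u\in U^+$, $\tau_u\le t$, and $a$ is not $u$-stable; or
- $u\in U^-$, $\chi(a,u)=-1$, and $\int_0^t\chi(g(s),u)\,ds=c_u$.

While some letter $u$ is due, append it to the word and replace $a$ by a $u$-successor. When none is due, let time run with $g(t)=a$ until a letter becomes due. Stop on reaching time $T$. By (A), no letter is appended twice.

The algorithm corrects the deadlines in the manner of the Bellman–Ford method [1]:

(T$_1$) Put $\tau_u=T-c_u$ for all $u\in U^+$.

(T$_2$) Repeat $|U^+|+1$ times: perform a sweep, and put $\tau_u=\beta_u(g)-c_u$ for all $u\in U^+$.

(T$_3$) Return the last word if it is a Monge word of the original matrix and fits the original system. Otherwise report infeasibility.

The analysis needs two lemmas.

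**Lemma 5.2** *Suppose that (M) has a solution $y^\circ$ with $y^\circ\chi>c$ componentwise. Let $(M,\pi)$ be a successor pair, and let $y\ge0$ have mass $T$, support in $M$, and $(y\chi)_u\le c_u$ for all $u\in\pi$. Then $(M,\pi)$ is a Monge pair.*

*Proof.* Otherwise, let $u_1\dots u_l$ be the shortest initial segment that does not give a Monge pair. Let $D$ be its matrix, and let $D'$ and $M'$ be the matrix and chain of $u_1\dots u_{l-1}$. The map $p$ of $D$ has a cycle, which contains $l$ because $D'$ is invertible. Let $x$ be its incidence vector, and put
$$h(a)=(\chi(\hat0)-\chi(a))\,x .$$
This function is submodular, and it vanishes on $m_0,\dots,m_l$ because $Dx=0$. It vanishes on the rest of $M$ as well, since by (T) the columns on the cycle do not change again.

Let $b$ be any $u_l$-successor of $m_{l-1}$, and let $D_b$ be the matrix with $b$ in place of $m_l$. Then $D_bx=(0,\dots,0,-h(b))^{\mathsf T}$, and so $\det D_b=-h(b)\det D'$. If $h(b)<0$, we would have a Monge pair, and Corollary 4.2 would give $b=m_l$, although $h(m_l)=0$. Hence $h(b)\ge0$.

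Let $a\in N(M')$. If $a<m_{l-1}$, Lemma 4.1 gives $h(a)\ge0$. If $u_l$ ascends from $m_{l-1}$ to $a$, then $a\ge b$ for some successor $b$, which is stable for $u_1,\dots,u_l$. Thus $h(a)\ge h(b)\ge0$. In the remaining case, $a\ge m_{l-1}$ and none of these letters ascends from $m_{l-1}$ to $a$, so again $h(a)\ge0$.

By Theorem 4.1, $h\ge0$ everywhere. This yields the contradiction
$$cx\ \ge\ y\chi x\ =\ T\chi(\hat0)x\ \ge\ y^\circ\chi x\ >\ cx .\qquad ◇$$

**Lemma 5.3** *Let $(M,\pi)$ be a Monge pair, and let $g$ be the path that moves from $m_{j-1}$ to $m_j$ at time $t_j$, where $0\le t_1\le\dots\le t_k<T$. Suppose that $g$ satisfies the constraints of the letters $u_j\in U^-$ with equality. Let $g'$ be a path that satisfies the constraints of $U^-$ and is $u_j$-stable from time $t_j$ on, for each $u_j\in U^+$. Then $g\le g'$.*

*Proof.* By Corollary 4.2, it suffices to show that $g'$ is $u_j$-stable from time $t_j$ on, for every $j$. We use induction on $j$ and may assume $u=u_j\in U^-$. By induction, $g\le g'$ before time $t_j$.

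In column $u$, the path $g$ has entry $-1$ exactly on $[s,t_j)$, where $s=t_j+c_u$. Let $t\ge t_j$, so that $g(s)\le g'(s)\le g'(t)$. If $\chi(g'(t),u)=-1$, then by (T) the path $g'$ has entry $-1$ from time $s$ until strictly after $t$, and never has entry $1$. This violates the constraint of $u$. So $u$ ascends from $g(s)$ to $g'(t)$, and $g'(t)$ is $u$-stable. ◇

**Theorem 5.1** *For a ternary matrix, (T$_1$)–(T$_3$) finds a fitting Monge word whenever the original system (M) is feasible. The algorithm is strongly polynomial, with at most $n+1$ sweeps and $O(n^3)$ oracle calls.*

*Proof.* A sweep visits at most $n+1$ elements and needs $O(n)$ calls at each. Every event time is $0$, $T$, or a previously computed time minus some $c_u$. The complexity claims follow.

Assume that the original system is feasible. Then the perturbed one has a solution with $y\chi>c$. Let $g^*$ be its least path. It avoids $\top$, since some solving path does. Let $\tau^i$, $\pi^i$ and $g^i$ be the deadlines, word and path of sweep $i$.

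Say that a path *respects* $\tau$ if it satisfies the constraints of $U^-$ and is $u$-stable at all times $t\ge\tau_u$, for each $u\in U^+$. By construction, $g^i$ respects $\tau^i$, and the constraints of the letters of $\pi^i$ in $U^-$ are tight.

*Step 1: We have $\tau^{i+1}\le\tau^i$, the word $\pi^i$ is a Monge word, and $g^i$ lies below every path that respects $\tau^i$.*

We use induction on $i$. The first claim is clear for $i=1$. For $i>1$, the path $g^i$ respects $\tau^{i-1}\ge\tau^i$. So $g^{i-1}\le g^i$, which gives $\tau^{i+1}\le\tau^i$.

A letter $u\in U^+$ of $\pi^i$ ascends at a time that is at least $\tau^i_u$. So its entry along $g^i$ can be positive only between $\tau^i_u$ and $\beta_u(g^i)=\tau_u^{i+1}+c_u\le\tau^i_u+c_u$. Its integral is therefore at most $c_u$. Lemma 5.2 now gives the second claim, and Lemma 5.3 gives the third.

*Step 2: We have $g^i\le g^*$.*

For $u\in U^+$, the path $g^*$ reaches entry $1$ no later than time $\beta_u(g^*)-c_u$, and it is $u$-stable from then on. This time is at most $\tau^1_u$, and it is at most $\tau^i_u$ if $g^{i-1}\le g^*$. By induction, $g^*$ respects every $\tau^i$, and Step 1 applies.

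*Step 3: Each sweep makes progress.*

By Proposition 5.1, some Monge word $\pi^*=u_1\dots u_k$ fits the perturbed system. For any fitting word, all components $y_m$ with $m\in M$ are positive. Indeed, for a nonempty word, (3) shows that they are nonconstant affine functions of $c$, and hence nonzero polynomials in $\varepsilon$. So $g^*$ makes the steps of $\pi^*$ at times $0<t_1<\dots<t_k<T$. For $u_j\in U^+$, it has entry $1$ exactly on $[t_j,t_j+c_{u_j})$.

Call $u_j\in U^+$ *settled* in sweep $i$ if $\chi(g^i(t_j),u_j)=1$. Since $g^i\le g^{i+1}\le g^*$, a settled letter stays settled by (T). If $\tau^i_{u_j}\le t_j$, then $g^i(t_j)$ is $u_j$-stable and at most $m_j$, so $u_j$ is settled.

We claim that if some letters are unsettled in sweep $i$, one of them is settled in sweep $i+1$. Suppose not, and write $g=g^i$. Then $\tau_{u_j}^{i+1}>t_j$, that is,
$$\beta_{u_j}(g)>t_j+c_{u_j}\qquad\text{for every unsettled }u_j.\tag{5}$$
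Let $u_q$ be the first unsettled letter. Lemma 5.3 for $u_1\dots u_{q-1}$ and Step 2 show that $g=g^*$ on $[0,t_q)$ and that $m_{q-1}\le g(t_q)<m_q$. Choose $\eta>0$ smaller than all gaps in (5) and such that $g$ is constant on $[t_q,t_q+\eta)$. Define
$$g'(t)=g^*(\max\{0,t-\eta\}),\qquad e(t)=g(t)\vee g'(t).$$
We show that $e$ satisfies the constraint of each letter $u=u_j$ of $\pi^*$.

Let $u\in U^-$, so that $g$ satisfies the constraint. If $\chi(\hat0,u)=-1$, the column is increasing by (T), and $e\ge g$ suffices. Otherwise $\chi(\hat0,u)=0$, and $g'$ satisfies the constraint too. Properties (S) and (T) are invariant under reversal of the order, so Lemma 3.1 holds for joins as well. Hence $e$ satisfies the constraint.

Let $u\in U^+$. If $u$ is settled, put $J=[t_j,t_j+c_u)$. On $J$, the path $g$ has entry $1$, and $g'\le g^*$ is not past $u$. If $u$ is unsettled, put $J=[t_j+\eta,t_j+c_u+\eta)$. On $J$, the path $g'$ has entry $1$, and $g$ is not past $u$ by (5).

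If $b$ is not past $u$, then (T) gives $0\le\chi(a\wedge b,u)\le\chi(b,u)$ for every $a$. By (S), it follows that $\chi(a\vee b,u)\ge\chi(a,u)$. So $e$ has entry $1$ on $J$. Before $J$, neither path is past $u$, so $e$ has nonnegative entries. After $J$, it lies above an element with entry $1$, so its entries are again nonnegative. Since $J$ has length $c_u$, the constraint holds.

By Corollary 4.1, $g^*$ is also the least path for the system restricted to the columns of $\pi^*$. Theorem 3.1 thus gives $\int\rho_K(g^*)\le\int\rho_K(e)$ for all $K\ge2$. But $e=g^*$ on $[0,t_q)$, $e=g(t_q)<m_q$ on $[t_q,t_q+\eta)$, and $g^*\ge m_q$ from time $t_q$ on. With $H=\operatorname{ht}(m_q)$, we find
$$\int_0^T\big(\rho_K(e(t))-\rho_K(g^*(t))\big)\,dt\ \le\ K^{-H}(T-\eta K).$$
This is negative for large $K$, and the claim follows.

*Step 4: Conclusion.*

In the last sweep, all letters of $\pi^*$ in $U^+$ are settled. Lemma 5.3 gives $g^*\le g^i$, so $g^i=g^*$. By Step 1, the constraints of all letters of $\pi^i$ are then tight, and $\pi^i$ fits the perturbed system. All elements of its chain have positive weight, so $\top$ is not among them. Letting $\varepsilon\to0$ shows that $\pi^i$ fits the original system. ◇

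## 6 Submodular Linear Programs

We consider three pairs of dual programs:
$$
\begin{array}{ll}
(\mathrm P^T)\ \ \max\{Tx_0+cx\mid (x_0,x)\text{ solves (G)}\}, &\quad(\mathrm D^T)\ \ \min\{r\cdot y\mid y\text{ solves (M)}\},\\[3pt]
(\mathrm P^+)\ \ \max\{cx\mid \chi x\le r,\ x\ge0\}, &\quad(\mathrm D^+)\ \ \min\{r\cdot y\mid y\chi\ge c,\ y\ge0\},\\[3pt]
(\mathrm P)\ \ \ \ \max\{cx\mid \chi x\le r\}, &\quad(\mathrm D)\ \ \ \ \min\{r\cdot y\mid y\chi= c,\ y\ge0\}.
\end{array}
$$
The last two pairs are those of [6]. We can now state the main result.

**Theorem 6.1** *Let $L$ be a pseudolattice and $\chi$ a real matrix with $n$ columns that satisfies (S) and (A) and is given by a successor oracle.*

*(a) Without access to $r$, the Monge algorithm either shows that $(\mathrm D^T)$ is infeasible or returns a Monge word $\pi$ and a vector $y$, in finitely many steps. For every increasing submodular $r$, the vector $y$ and the greedy vector of $\pi$ are optimal for $(\mathrm D^T)$ and $(\mathrm P^T)$. The greedy algorithm evaluates $r$ at most $n+1$ times.*

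*(b) If $\chi$ is grounded, the same holds for $(\mathrm D^+)$ and $(\mathrm P^+)$ and every nonnegative increasing submodular $r$. If moreover $\chi\ge0$, the Monge algorithm needs at most $n$ iterations.*

*(c) If $\chi$ is ternary, then (a) and (b) are achieved in strongly polynomial time, with at most $n+1$ sweeps and $O(n^3)$ oracle calls. The primal solution is integral if $r$ is. The dual solution is integral if $c$ and, in (a), $T$ are.*

*(d) Let $\chi$ be grounded, nonnegative and modular, and let some column ascend from $a$ to $b$ whenever $a<b$. Then for every submodular $r$, the Monge and greedy algorithms solve $(\mathrm D)$ and $(\mathrm P)$ or show that there are no optimal solutions. This takes at most $n$ Monge iterations and one extension of a chain to a maximal chain.*

*Proof.* (a) Combine Proposition 5.1, Corollary 4.1 and (4).

(b) Adjoin a least element with a zero row and $r$-value $0$. Then $r$ remains increasing and submodular, and every greedy vector has $x_0=0$. The numbers $z_j$ in (3) no longer depend on $T$. Take $T>0$ larger than $z_1$ for all Monge words. Its value need not be known, because this choice only means that the least element is never chosen in (M$_2$).

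If $(\mathrm D^+)$ is feasible, some Monge word fits for some mass, and hence for this $T$. Now apply (a) and discard the weight on the new element. For $\chi\ge0$, use Proposition 5.2.

(c) Use Theorem 5.1. Since $D^{-1}$ is a $(0,1)$-matrix, the solutions are integral as stated, and $T=1+\sum_u|c_u|$ is large enough in (b).

(d) If $\chi(\hat0)\ne0$, adjoin a least element as in (b). The hypotheses of (d) on ascents and modularity persist, and $r$ stays submodular. If $\chi(\hat0)=0$, then either $r(\hat0)<0$ and $(\mathrm P)$ is infeasible, or we may lower $r(\hat0)$ to $0$, which preserves both $(\mathrm P)$ and submodularity. So assume $\chi(\hat0)=0$ and $r(\hat0)=0$.

Suppose that $(\mathrm D)$ is feasible. Since $\chi$ is modular, Lemma 2.1 gives a chain-supported solution $y$, whose weight on $\hat0$ is arbitrary. Extend its support to a maximal chain $M$, and label each step by a column that ascends there. This gives a successor pair, hence by Section 5.2 a Monge pair, and it fits. By Corollary 4.1, $y$ agrees outside $\hat0$ with the output of (N$_1$)–(N$_3$). So that algorithm decides the feasibility of $(\mathrm D)$ and supplies $y$, with $y_{\hat0}=0$.

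The greedy vector of the pair just described has $x_0=0$. Its slack is submodular whatever the signs of $x$, because $\chi$ is modular. Since $N(M)=M$, Theorem 4.1 shows that $x$ is feasible for $(\mathrm P)$. Optimality follows from (4). ◇

The matrices of [6] are modular $(0,1)$-matrices with consecutive ones, in which $\chi(a)\le\chi(b)$ implies $a\le b$. They satisfy the hypotheses of (b) and (d), and these two parts specialize to the two assertions of [6, Theorem 5.2].

## 7 Supermodular Functions

Finally, let $\psi\ge0$ be a matrix on $L\times U$, let $c\ge0$, and let $p$ be decreasing and supermodular. Consider the covering program
$$(\mathrm Q^+)\qquad\min\{cx\mid \psi x\ge p,\ x\ge0\}.$$
Adjoin a greatest element $\top$ with a zero row and $p(\top)=\min\{0,\min_Lp\}$, and assume that $\chi=-\psi$ is admissible on the enlarged pseudolattice. This holds for submodular $(0,1)$-matrices with consecutive ones, but it also allows real entries.

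After an ascent, a column of $\chi$ is zero and remains zero, since otherwise it would ascend again to $\top$. So every successor pair has an *upper* triangular matrix and is a Monge pair.

Start with $m=\hat0$ and $y=0$, and repeat the following while $p(m)>0$. If $\psi(m)=0$, then $(\mathrm Q^+)$ is infeasible. Otherwise raise $y_m$ until $(y\psi)_u=c_u$ for some $u$ with $\psi(m,u)>0$, and move to the $u$-successor of $m$. Unless infeasibility is detected, this pass ends with a Monge word $u_1\dots u_k$, where $k\le n$, and with $y\psi\le c$.

If $k=0$, then $x=0$ is optimal. Otherwise take the greedy vectors for $r=-p$ and the words $u_1\dots u_{k-1}$ and $u_1\dots u_k$. They have $x_0=-p(m_{k-1})<0$ and $x_0=-p(m_k)\ge0$, respectively. By Corollary 4.1, their convex combination with $x_0=0$ is feasible for $(\mathrm Q^+)$. It is tight on the support of $y$, and it is positive only where $(y\psi)_u=c_u$. By complementary slackness, it is optimal.

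For $(0,1)$-matrices, this is the two-phase method of Kornblum [14] and Frank [9]. (Frank also permits weaker forms of sub- and supermodularity, which we do not treat.) It answers the question at the end of [6]: the algorithms for $(\mathrm P^+)$ and $(\mathrm Q^+)$ are the two triangular cases of Corollary 4.1.

## References

[1] R. Bellman: *On a routing problem.* Quart. Appl. Math. 16 (1958), 87–90.

[2] R.W. Cottle and A.F. Veinott, Jr.: *Polyhedral sets having a least element.* Math. Programming 3 (1972), 238–249.

[3] B.L. Dietrich and A.J. Hoffman: *On greedy algorithms, partially ordered sets, and submodular functions.* IBM J. Res. & Dev. 47 (2003), 25–30.

[4] J. Edmonds: *Submodular functions, matroids, and certain polyhedra.* In: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, 69–87.

[5] U. Faigle, W. Kern and B. Peis: *On greedy and submodular matrices.* In: Proc. TAPAS 2011, Springer, 2011.

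[6] U. Faigle and B. Peis: *Note on pseudolattices, lattices and submodular linear programs.* Preprint, January 2006 (whose numbering we use); Discrete Optimization 5 (2008).

[7] U. Faigle and B. Peis: *Two-phase greedy algorithms for some classes of combinatorial linear programs.* ACM Trans. Algorithms 6 (2010).

[8] M. Fiedler and V. Pták: *On matrices with non-positive off-diagonal elements and positive principal minors.* Czechoslovak Math. J. 12 (1962), 382–400.

[9] A. Frank: *Increasing the rooted-connectivity of a digraph by one.* Math. Programming 84 (1999), 565–576.

[10] S. Fujishige and B. Peis: *Lattice polyhedra and submodular flows.* Japan J. Indust. Appl. Math. 29 (2012).

[11] H. Gröflin and A.J. Hoffman: *Lattice polyhedra II: generalization, constructions and examples.* Ann. Discrete Math. 15 (1982), 189–203.

[12] H. Hirai: *Greedy fans: A geometric approach to dual greedy algorithms.* Preprint, RIMS, Kyoto University, 2005.

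[13] A.J. Hoffman and D.E. Schwartz: *On lattice polyhedra.* In: Proc. 5th Hungarian Conference in Combinatorics, North-Holland, 1978, 593–598.

[14] D. Kornblum: *Greedy algorithms for some optimization problems on a lattice polyhedron.* Ph.D. thesis, City University of New York, 1978.

[15] S.T. McCormick and B. Peis: *A primal-dual algorithm for weighted abstract cut packing.* In: Proc. IPCO 2011, Springer, 2011.

[16] B. Peis, J. Verschae and A. Wierz: *The primal-dual greedy algorithm for weighted covering problems.* arXiv:1704.08522, 2017.
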